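# PARETO ROBUST RANKING AND SELECTION WITH UNKNOWN MEANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the selection of the Pareto robust set among $r$ designs under $s$ scenarios, where each design–scenario pair is simulated separately and the outputs are independent and Gaussian with known variances. Liu, Gao, and Lee (2017) bound the decay rate of the probability of false selection and maximize the upper bound, which requires the true means. We remove this requirement. Let $\Gamma^*$ be the best static rate given the means, and let $z^*\ge\Gamma^*$ be the maximum of their upper bound. One version of our sequential procedure has rate at least $\Gamma^*/(4(r+2s-2))$, and a second has rate at least $z^*/(32(r+s-1))$. For $s\ge3$, both fractions are best possible in the worst case up to an absolute constant, whereas non-adaptive procedures, and procedures that simulate all scenarios of a design together, can guarantee only a fraction of order $1/(rs)$. For $r\ge3$ and $s\ge2$, we also show that maximizing the upper bound can lose a factor arbitrarily close to $r-1$ even when the means are known.

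## 1 INTRODUCTION

Ranking and selection (R&S) is the branch of simulation optimization in which a finite budget of replications is divided among finitely many designs. In the optimal computing budget allocation (OCBA) approach (Chen et al. 2000), the budget is divided so that the probability of false selection, $P(FS)$, is small. Glynn and Juneja (2004) made this goal precise by maximizing the exponential decay rate of $P(FS)$ over static allocations.

When the input model is uncertain, each design has one mean per scenario. One may compare designs by their worst scenarios (Fan, Hong, and Zhang 2013). Liu, Gao, and Lee (2017) instead regard the scenarios as objectives and seek all non-dominated designs. Their Theorem 2 places the decay rate between two explicit bounds, and their Theorem 3 characterizes the allocation, PR-OCBA, that maximizes the upper bound. This allocation is a function of the means, which are what the simulation is meant to estimate. We ask how much of the rate can be secured without them.

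Three lines of research bear on this question. The first derives allocations for multi-objective R&S (Lee et al. 2010; Applegate et al. 2020; Zhao, Jin, and Lee 2022) and implements them by substituting estimates for the parameters. A static rate need not survive this substitution. Already with one objective, procedures that track such allocations can have rate zero (Wu and Zhou 2018; Li and Wan 2026).

The second line is Pareto set identification in bandit models. Crepon, Garivier, and Koolen (2024) and Xue et al. (2026) obtain asymptotic optimality at fixed confidence, which does not by itself give a fixed-budget rate. The closest fixed-budget result is that of Kone, Kaufmann, and Richert (2024), who prove exponential error bounds with unknown means. In their model, each sample reveals all objectives of a design.

The third line compares fixed-budget procedures with the best static allocation. For one objective and equal variances, the attainable fraction of the static rate has order $1/\log r$ (Audibert, Bubeck, and Munos 2010; Carpentier and Locatelli 2016; Degenne 2023); see Komiyama, Jang, and Honda (2025) for procedures that need not know the budget. For general tasks with $K$ distributions, Degenne (2023) shows that equal allocation (EA) secures the fraction $1/K$, and that some tasks allow nothing better. In our problem this fraction is $1/(rs)$, and we know of no better guarantee in the literature.

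We show that, for independent Gaussian outputs with known variances and $s\ge3$, the best fraction $c^*$ of the optimal static rate that can be guaranteed without the means satisfies

$$
\frac{1}{4(r+2s-2)}\ \le\ c^*\ \le\ \min\Big\{\frac1{s-1},\ \frac4{r-1}\Big\}. \tag{1}
$$

The two sides differ by a factor of at most 26. The cost of not knowing the means is therefore additive in the numbers of designs and scenarios. A fraction of the same order can be guaranteed even of the optimized upper bound of Liu, Gao, and Lee (2017).

Our procedure borrows three ideas. It samples the item whose classification is least certain, as in Locatelli, Gutzeit, and Carpentier (2016). It measures certainty by statistics of likelihood-ratio type, as in Garivier and Kaufmann (2016). It also works on a short certificate for each of two opposite answers, an idea from the noiseless theory of priced queries (Charikar et al. 2002; Cicalese and Laber 2011). The upper bound in (1) applies the change-of-measure method of Kaufmann, Cappé, and Garivier (2016) and Degenne (2023) to suitable Pareto configurations.

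Section 2 states the problem. Section 3 gives the procedure and its guarantees, and Section 4 gives the configurations that limit every procedure and PR-OCBA. Section 5 concludes. All proofs are in the Appendix.

## 2 PROBLEM STATEMENT

Let $S=\{1,\dots,r\}$, $r\ge2$, be the set of designs, and let $k\le s$ index the scenarios. One replication of the pair $(i,k)$ uses one unit of the budget $N$ and returns a $\mathcal N(h_{ik},\sigma_{ik}^2)$ variable. All replications are independent. The values $\sigma_{ik}>0$ are known, and the configuration $h=(h_{ik})$ is unknown. We write $N_{ik}$ and $\bar H_{ik}$ for the current number of replications and the sample mean of $(i,k)$, and $x_+=\max(x,0)$.

**Definition 1 (Pareto Robust Set)** Design $l$ dominates design $j$ if $h_{lk}\le h_{jk}$ for every $k$, with at least one strict inequality. The set $S_p$ consists of the designs that no design dominates. The same construction applied to the sample means gives $\hat S_p$.

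**Definition 2 (Procedure and Rate)** A procedure chooses at most $N$ replications sequentially and then returns a subset of $S$. It may use $N$, $\sigma$, past outputs and independent randomization. The event $FS$ occurs if the returned set is not $S_p$. The rate of the procedure is
$$
\mathcal R(h)=\liminf_{N\to\infty}-\frac1N\log P_h(FS).
$$
The procedure is *non-adaptive* if its final counts $N_{ik}$ do not depend on the outputs. It is *coupled* if they always satisfy $N_{i1}=\dots=N_{is}$ for every $i$.

We call $h$ *regular* if two conditions hold. Each design in $S_p$ is strictly better than each other design in some scenario, and each design outside $S_p$ is strictly worse than some one design in all scenarios. This is the case whenever the means within each scenario are distinct.

## 3 SEQUENTIAL ALLOCATION STRATEGY

### 3.1 Rate Function of a Static Allocation

An allocation is a nonnegative array $\alpha=(\alpha_{ik})$ with sum one. The corresponding static rule takes $1+\lfloor\alpha_{ik}(N-rs)\rfloor$ replications of $(i,k)$ and returns $\hat S_p$. Put

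$$
G_{jlk}(a,b)=\min_{x\le y}\Big\{\frac{a(x-h_{jk})^2}{2\sigma_{jk}^2}+\frac{b(y-h_{lk})^2}{2\sigma_{lk}^2}\Big\}
=\frac{(h_{jk}-h_{lk})_+^2}{2(\sigma_{jk}^2/a+\sigma_{lk}^2/b)},
$$

with value zero if $ab=0$, and let

$$
\lambda_{il}(\alpha)=\sum_{k\le s}G_{lik}(\alpha_{lk},\alpha_{ik}),\qquad
\eta_{jl}(\alpha)=\min_{k\le s}G_{jlk}(\alpha_{jk},\alpha_{lk}),\qquad
\lambda(\alpha)=\min_{i\in S_p,\ l\ne i}\lambda_{il}(\alpha).
$$

For Gaussian outputs, the two bounds in Theorem 2 of Liu, Gao, and Lee (2017) are

$$
z_{lb}(\alpha)=\min\Big\{\lambda(\alpha),\ \min_{j\notin S_p}\max_{l\ne j}\eta_{jl}(\alpha)\Big\},\qquad
z_{ub}(\alpha)=\min\Big\{\lambda(\alpha),\ \min_{j\notin S_p}\sum_{l\ne j}\eta_{jl}(\alpha)\Big\},
$$

where an empty minimum is $+\infty$. To express the rate itself, let $C_\alpha(x)=\sum_{i,k}\alpha_{ik}(x_{ik}-h_{ik})^2/(2\sigma_{ik}^2)$, and for $j\notin S_p$ let

$$
\varphi_j(\alpha)=\inf\{C_\alpha(x):\ \text{for each }l\in S_p\text{ there is a }k\text{ with }x_{jk}\le x_{lk}\}.
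$$

**Lemma 1** Under the static rule, $-N^{-1}\log P(FS)$ converges to $\Gamma(\alpha)=\min\{\lambda(\alpha),\min_{j\notin S_p}\varphi_j(\alpha)\}$, and
$$
z_{lb}(\alpha)\le\Gamma(\alpha)\le z_{ub}(\alpha)\le(r-1)\,z_{lb}(\alpha). \tag{2}
$$

Lemma 1 is background and is not claimed as new. It combines the bounds just quoted with a known decomposition of the false selection event (see Applegate et al. 2020, and Lemma 1 of Crepon, Garivier, and Koolen 2024).

Our two benchmarks are
$$
\Gamma^*=\max_\alpha\Gamma(\alpha),\qquad z^*=\max_\alpha z_{ub}(\alpha).
$$
Both maxima exist by upper semicontinuity. By (2), $\Gamma^*\le z^*\le(r-1)\Gamma^*$, and both are positive exactly when $h$ is regular. A PR-OCBA allocation is any maximizer of $z_{ub}$.

All these functions of $\alpha$ extend to arbitrary nonnegative arrays, on which they are nondecreasing and homogeneous of degree one. In particular, EA has rate at least $\Gamma^*/(rs)$.

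### 3.2 Sequential Allocation Procedure

The status of one design can be certified with few pairs. To show that $j$ is dominated, it suffices to compare it with one opponent in all scenarios. To show that $j$ is non-dominated, it suffices to compare it with each opponent in one scenario. Our procedure samples a candidate certificate of each kind, at a cost of order $r+s$.

The evidence that $j$ is non-dominated is

$$
E_j=\min_{l\ne j}\Big(\sum_{k\le s}(W_{jlk})_+^2\Big)^{1/2},\qquad
W_{jlk}=\frac{\bar H_{lk}-\bar H_{jk}}{\sqrt{\sigma_{jk}^2/N_{jk}+\sigma_{lk}^2/N_{lk}}}. \tag{3}
$$

The evidence $D_j$ that $j$ is dominated adds contributions from all opponents. The replications of $j$ must not be counted once for each opponent, and we give two ways to avoid this.

*Pooled version.* All sample means of $j$ are lowered by a common number $t$ of standard errors:

$$
D_j^2=\min_{t\ge0}\Big\{t^2+\sum_{l\ne j}Y_{jl}(t)_+^2\Big\},\qquad
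Y_{jl}(t)=\min_{k\le s}\frac{\bar H_{jk}-t\sigma_{jk}/\sqrt{N_{jk}}-\bar H_{lk}}{\sigma_{lk}/\sqrt{N_{lk}}}. \tag{4}
$$

Let $\kappa(l)$ be a scenario attaining $Y_{jl}(t)$ at a minimizing $t$.

*Split version.* The count $N_{jk}$ is divided into shares $n_{jlk}$, one for each opponent $l$, and

$$
D_j^2=\sum_{l\ne j}\Big(\min_{k\le s}Z_{jlk}\Big)_+^2,\qquad
Z_{jlk}=\frac{\bar H_{jk}-\bar H_{lk}}{\sqrt{\sigma_{jk}^2/n_{jlk}+\sigma_{lk}^2/N_{lk}}}. \tag{5}
$$

Let $\kappa(l)$ be a scenario minimizing $Z_{jlk}$. The shares are only counters, and the sample means use all replications. In both versions $D_j\ge0$, and ties are broken by a fixed rule.

**Procedure PR-SEQ**

1. Simulate every pair once. In the split version, set every $n_{jlk}=1/(r-1)$.
2. While the remaining budget allows a full round, choose $j$ minimizing $\max(D_j,E_j)$. Let $l^*$ attain the minimum in (3), and let $\kappa$ be the map associated with $D_j$.
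   - In both versions, simulate $(j,k)$ and $(l^*,k)$ once for every $k$.
   - In the pooled version, also simulate $(l,\kappa(l))$ once for every $l\notin\{j,l^*\}$.
   - In the split version, for every $l\ne j$, also simulate $(j,\kappa(l))$ and $(l,\kappa(l))$ once each, and add one to $n_{jl\kappa(l)}$.
3. After Step 1 and after each round, compute $V=\min_j\max(D_j,E_j)$. Return the set $\hat S_p$ from a time at which $V$ was largest.

A round uses $b=r+2s-2$ replications in the pooled version and $b=2(r+s-1)$ in the split version. There are no tuning parameters, and $N$ is used only to stop.

The objective in (4) is piecewise quadratic with at most $(r-1)s$ breakpoints, so it can be minimized by sorting them. A round therefore takes $O(r^2s\log(rs))$ arithmetic operations in the pooled version and $O(r^2s)$ in the split version.

### 3.3 Rate of the Sequential Procedure

Suppose that the outputs of each pair are generated in advance. Let $\bar H_{ik}(n)$ be the mean of the first $n$ of them, and define $u\ge0$ by

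$$
u^2=\sum_{i\le r}\sum_{k\le s}\ \max_{1\le n\le N}\frac{n(\bar H_{ik}(n)-h_{ik})^2}{\sigma_{ik}^2}.
$$

The next two lemmas hold on every sample path. The first says that evidence above the noise level $u$ is correct. The second limits how long the evidence can stay below that level.

**Lemma 2** In either version, $\hat S_p=S_p$ whenever $V>u$.

**Lemma 3** Let $h$ be regular and $u>0$. Suppose that $V\le u$ at the start of each of the first $R$ rounds. Then $R\le2u^2/\Gamma^*$ in the pooled version, and $R\le8u^2/z^*+2rs$ in the split version.

A tail bound for $u$ now gives the main result.

**Theorem 1** Let $r\ge2$ and $s\ge1$, let the outputs be as in Section 2, and let $h$ be regular. Let $N\ge rs$, $R=\lfloor(N-rs)/b\rfloor$ and $\theta\in(0,1)$.

(a) The pooled version satisfies
$$
P(FS)\le\Big(\frac{2N}{1-\theta}\Big)^{rs}e^{-\theta R\,\Gamma^*/4},\qquad
\mathcal R(h)\ge\frac{\Gamma^*}{4(r+2s-2)}.
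$$

(b) The split version satisfies
$$
P(FS)\le\Big(\frac{2N}{1-\theta}\Big)^{rs}e^{-\theta(R-2rs)z^*/16},\qquad
\mathcal R(h)\ge\frac{z^*}{32(r+s-1)}.
$$

The proof uses normality only through a tail bound. Theorem 1 thus also holds for independent sub-Gaussian outputs with known variance proxies $\sigma_{ik}^2$, provided that $\Gamma^*$ and $z^*$ denote the values of the Gaussian formulas in Section 3.1.

## 4 WORST-CASE CONFIGURATIONS

The comparisons in this section are analytical. We say that a procedure *guarantees the fraction* $c$ if $\mathcal R(h)\ge c\,\Gamma^*(h)$ for every regular $h$.

### 4.1 Needle Configurations

In a needle configuration, one comparison is close and all other relevant comparisons are easy. An allocation that knows the means spends nearly its whole budget on the close comparison, whereas a procedure must first locate it. For small $\delta$ and large $M$, we start from one of

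$$
h^0_1=(0,\dots,0),\qquad h^0_2=(\delta,\dots,\delta,M),\qquad h^0_i=(2M,\dots,2M)\quad(i\ge3), \tag{6}
$$

$$
h^0_i=(\delta,\ iM,\ (r-i)M,\ 0,\dots,0)\quad(i<r),\qquad h^0_r=(0,\ rM,\ rM,\ M,\dots,M). \tag{7}
$$

In (6), a change in any one of $s-1$ scenarios can make design 2 non-dominated. In (7), a change in any one of $r-1$ designs can make design $r$ dominated.

**Theorem 2** Let $r\ge2$ and $s\ge3$, and fix any known variances. If a procedure guarantees the fraction $c$, then
$$
c\le\min\Big\{\frac1{s-1},\ \frac4{r-1}\Big\}.
$$
If the procedure is coupled or non-adaptive, then $c\le4/((r-1)s)$.

Theorems 1(a) and 2 give (1). With $L=\max\{s-1,(r-1)/4\}\ge2$, we have $4(r+2s-2)\le4(6L+1)\le26L$, which is the factor stated there. Since $z^*\ge\Gamma^*$, the fraction in Theorem 1(b) is also optimal up to an absolute constant when $s\ge3$.

Procedures built for vector observations, including those of Kone, Kaufmann, and Richert (2024), are coupled when applied here. They therefore cannot reach the order in Theorem 1 as $r$ and $s$ both grow.

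### 4.2 Cluster Configuration

The bound $z_{ub}$ counts the replications of a dominated design once for each design that dominates it. This matters most when the dominating designs form a tight cluster. With $m=r-1$ and unit variances, let

$$
h_l=(l\varepsilon,\ -l\varepsilon,\ 0,\dots,0)\quad(l\le m),\qquad h_r=(1,\ 1/\varepsilon,\dots,1/\varepsilon). \tag{8}
$$

**Theorem 3** Every PR-OCBA allocation $\alpha$, computed from the true means, satisfies $\Gamma(\alpha)\ge z^*/(r-1)\ge\Gamma^*/(r-1)$. If $r\ge3$ and $s\ge2$, then on (8) both $\Gamma(\alpha)/z^*$ and $\Gamma(\alpha)/\Gamma^*$ tend to $1/(r-1)$ as $\varepsilon\downarrow0$, whichever maximizers are chosen.

Thus, when $s=O(r)$, the split version guarantees without the means the same order of fraction of $z^*$ that PR-OCBA guarantees with them. Table 1 collects the results for $\Gamma^*$.

Table 1: Worst-case fraction of $\Gamma^*$ for $r\ge3$, $s\ge3$ and unit variances.

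| Strategy | Uses the means | At least | At most |
|---|---|---|---|
| PR-OCBA | yes | $1/(r-1)$ | $1/(r-1)$ |
| EA, or the best coupled or non-adaptive procedure | no | $1/(rs)$ | $4/((r-1)s)$ |
| Pooled PR-SEQ, or the best procedure | no | $1/(4(r+2s-2))$ | $\min\{1/(s-1),\,4/(r-1)\}$ |

The pooled guarantee exceeds $1/(rs)$ exactly when $(r-8)(s-4)>24$. These are worst-case statements, and they do not say that PR-SEQ is better than EA or PR-OCBA on every configuration.

## 5 CONCLUSIONS

For independent Gaussian outputs with known variances, a sequential procedure retains a fraction of order $1/(r+s)$ of the optimal static rate for selecting the Pareto robust set, without knowing the means. The same holds for the optimized upper bound of Liu, Gao, and Lee (2017). With at least three scenarios, this order cannot be improved in the worst case. When $r$ and $s$ are both large, reaching it requires adaptivity and separate budgets for the scenarios. We have not determined the sharp constant in (1) or the optimal order for $s=2$, and we have not treated unknown variances or correlated outputs.

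## A PROOFS

### A.1 Proof of Lemma 1

Almost surely there are no ties among the sample means. In that case, $FS$ occurs exactly when $\bar H$ lies in one of the polyhedra

$$
\{x:\ x_{lk}\le x_{ik}\ \text{for all }k\},\qquad i\in S_p,\ l\ne i,
$$
$$
\{x:\ x_{j\kappa(l)}\le x_{l\kappa(l)}\ \text{for all }l\in S_p\},\qquad j\notin S_p,\ \kappa:S_p\to\{1,\dots,s\}.
$$

Indeed, the first kind describes a false exclusion, and a false inclusion implies the second kind. Conversely, if $\hat S_p=S_p$, then each $j\notin S_p$ is dominated in the sample means by a member of $S_p$, which rules out the second kind.

Let $Q$ be one of these polyhedra. Since $Q$ is convex and $N_{ik}\ge\alpha_{ik}(N-rs)$, the Gaussian tail bound for a separating half-space gives $P(\bar H\in Q)\le\exp(-(N-rs)\inf_QC_\alpha)$. Also, $Q$ is the closure of its interior, $N_{ik}\ge1$, and $N_{ik}/N\to\alpha_{ik}$. Integrating the Gaussian density over small balls inside $Q$ therefore gives the matching exponential lower bound. So $Q$ has rate $\inf_QC_\alpha$, and the finite union has rate $\Gamma(\alpha)$.

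For the first inequality in (2), let $l(j)$ maximize $\eta_{jl}(\alpha)$. A false inclusion of $j$ requires $\bar H_{jk}\le\bar H_{l(j)k}$ for some $k$, and this event has rate $\eta_{jl(j)}(\alpha)$. A union bound gives $\Gamma\ge z_{lb}$.

For the second inequality, fix $j\notin S_p$. For each $l\in S_p$, take a scenario $\kappa(l)$ and a pair $x^l\le y^l$ attaining $\eta_{jl}(\alpha)$. Set $x_{l\kappa(l)}=y^l$, set $x_{jk}=\min\{x^l:\kappa(l)=k\}$ when this set is nonempty, and leave all other entries equal to those of $h$. This point shows that $\varphi_j\le\sum_{l\in S_p}\eta_{jl}$.

The third inequality bounds a sum of $r-1$ terms by $r-1$ times the largest. ∎

### A.2 Proof of Lemma 2

At a given time, put $\xi_{ik}=\sqrt{N_{ik}}(\bar H_{ik}-h_{ik})/\sigma_{ik}$, so that $\sum_{i,k}\xi_{ik}^2\le u^2$. Let $W^\circ$ and $Z^\circ$ be $W$ and $Z$ with $h$ in place of $\bar H$. By the Cauchy–Schwarz inequality,

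$$
(W_{jlk}-W^\circ_{jlk})^2\le\xi_{jk}^2+\xi_{lk}^2,\qquad
(Z_{jlk}-Z^\circ_{jlk})^2\le\frac{n_{jlk}}{N_{jk}}\xi_{jk}^2+\xi_{lk}^2.
$$

In the split version, $\sum_{l\ne j}n_{jlk}\le N_{jk}$. This holds initially, and each increase of a share comes with its own replication of $(j,k)$. Hence, for every $l\ne j$ and every map $\kappa$ from opponents to scenarios, respectively,

$$
\sum_k(W_{jlk}-W^\circ_{jlk})^2\le u^2,\qquad
\sum_{l\ne j}(Z_{jl\kappa(l)}-Z^\circ_{jl\kappa(l)})^2\le u^2. \tag{9}
$$

Suppose that $j\notin S_p$, and let $l$ dominate $j$. Then $W^\circ_{jlk}\le0$ for all $k$, so (9) gives $E_j\le u$.

Suppose that $j\in S_p$. For each $l\ne j$, choose $k_l$ with $h_{jk_l}\le h_{lk_l}$. In the split version, $Z^\circ_{jlk_l}\le0$, so (9) gives $D_j\le u$. In the pooled version, take $t=\max_k|\xi_{jk}|$. Then $\bar H_{jk}-t\sigma_{jk}/\sqrt{N_{jk}}\le h_{jk}$ for all $k$, so $Y_{jl}(t)\le|\xi_{lk_l}|$. Again $D_j\le u$.

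Now let $V>u$, so that each $j$ has $E_j>u$ or $D_j>u$. If $E_j>u$, then $j\in S_p$ by the above, and $j\in\hat S_p$ because $E_j>0$. If $D_j>u$, then $j\notin S_p$. Moreover, $D_j>0$ requires some opponent to have a smaller sample mean than $j$ in every scenario (take $t=0$ in (4)), so $j\notin\hat S_p$. ∎

### A.3 Proof of Lemma 3

In the pooled version, let $g=\Gamma^*$ and let $\alpha$ maximize $\Gamma$. In the split version, let $g=z^*$ and let $\alpha$ maximize $z_{ub}$. Put $A=2u^2/g$, and read $v/0$ as $+\infty$ for $v>0$. Within a round, $j$ is the chosen design, and all counts and statistics are taken at the start of the round. By hypothesis, $D_j\le u$ and $E_j\le u$.

**Step 1: rounds with $j\in S_p$, in either version.** Let $\mathbf N=(N_{ik})$. By (9) and the triangle inequality,
$$
\sqrt{2\lambda_{jl^*}(\mathbf N)}=\Big(\sum_k(W^\circ_{jl^*k})_+^2\Big)^{1/2}\le E_j+u\le2u.
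$$
Let $\rho$ be the minimum of $N_{ik}/\alpha_{ik}$ over $i\in\{j,l^*\}$ and $k\le s$. It is finite because $\lambda_{jl^*}(\alpha)\ge g>0$. Monotonicity and homogeneity give $\lambda_{jl^*}(\mathbf N)\ge\rho g$, so $\rho\le A$. That is,

$$
N_{ik}\le A\alpha_{ik}\quad\text{for some }i\in\{j,l^*\}\text{ and some }k. \tag{10}
$$

**Step 2: rounds with $j\notin S_p$, pooled version.** Let $t$ be the minimizer used in (4), and put
$$
t'=t+\max_k|\xi_{jk}|,\qquad y_l=Y_{jl}(t)_++|\xi_{l\kappa(l)}|\quad(l\in S_p).
$$
The triangle inequality gives $t'^2+\sum_{l\in S_p}y_l^2\le(D_j+u)^2\le4u^2$. Let $x$ agree with $h$, except that
$$
x_{jk}=h_{jk}-\frac{t'\sigma_{jk}}{\sqrt{N_{jk}}}\quad(k\le s),\qquad
x_{l\kappa(l)}=h_{l\kappa(l)}+\frac{y_l\,\sigma_{l\kappa(l)}}{\sqrt{N_{l\kappa(l)}}}\quad(l\in S_p).
$$
For $l\in S_p$ and $k=\kappa(l)$,
$$
x_{jk}\le\bar H_{jk}-\frac{t\sigma_{jk}}{\sqrt{N_{jk}}}
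=\bar H_{lk}+\frac{Y_{jl}(t)\,\sigma_{lk}}{\sqrt{N_{lk}}}\le x_{lk}.
$$
So $x$ is feasible for $\varphi_j$, and
$$
g\le C_\alpha(x)=\frac{t'^2}2\sum_k\frac{\alpha_{jk}}{N_{jk}}+\sum_{l\in S_p}\frac{y_l^2}2\,\frac{\alpha_{l\kappa(l)}}{N_{l\kappa(l)}}.
$$
The weights $t'^2/2$ and $y_l^2/2$ sum to at most $2u^2=Ag$. Therefore

$$
\sum_k\frac{\alpha_{jk}}{N_{jk}}\ge\frac1A,\qquad\text{or}\qquad N_{l\kappa(l)}\le A\alpha_{l\kappa(l)}\ \text{ for some }l\in S_p. \tag{11}
$$

**Step 3: counting rounds, pooled version.** By (10) and (11), every round can be charged to one of the following:

- a pair $(i,k)$ with $i\in S_p$ and $N_{ik}\le A\alpha_{ik}$, which is simulated in that round;
- a design $i\notin S_p$ with $\sum_k\alpha_{ik}/N_{ik}\ge1/A$, all of whose scenarios are simulated in that round.

If the design in (10) lies outside $S_p$, it is $l^*$, and the charge is of the second kind.

At the $q$-th charge to a pair we have $N_{ik}\ge q$, so $q\le A\alpha_{ik}$. At the $q$-th charge to a design we have $N_{ik}\ge q$ for all $k$, so $q\le A\sum_k\alpha_{ik}$. The two kinds involve disjoint sets of designs. Hence $R\le A\sum_{i,k}\alpha_{ik}=2u^2/\Gamma^*$.

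**Step 4: rounds with $j\notin S_p$, split version.** By (9) and the triangle inequality,
$$
\sum_{l\ne j}G_{jl\kappa(l)}\big(n_{jl\kappa(l)},N_{l\kappa(l)}\big)=\frac12\sum_{l\ne j}(Z^\circ_{jl\kappa(l)})_+^2\le\frac{(D_j+u)^2}2\le2u^2.
$$
Define the weights $p_{jl}=\eta_{jl}(\alpha)/\sum_{l'\ne j}\eta_{jl'}(\alpha)$. They do not depend on the round, and their denominator is at least $g$. In the rest of the proof, sums over $l$ run over opponents with $p_{jl}>0$. For these, put
$$
\rho_l=\min\Big\{\frac{n_{jl\kappa(l)}}{\alpha_{j\kappa(l)}},\ \frac{N_{l\kappa(l)}}{\alpha_{l\kappa(l)}}\Big\}.
$$
By monotonicity and homogeneity, the $l$-th term $G_{jl\kappa(l)}$ above is at least $\rho_l\,\eta_{jl}(\alpha)$. Thus

$$
\sum_lp_{jl}\,\rho_l\le A. \tag{12}
$$

**Step 5: counting rounds, split version.** Let $\psi_{ik}(v)=(2A-v/\alpha_{ik})_+$ for $v>0$, and let $B$ be the set of distinct pairs simulated in the round. We claim that every round satisfies

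$$
A\le\sum_{(i,k)\in B}\psi_{ik}(N_{ik})+\sum_lp_{jl}\,\psi_{j\kappa(l)}(n_{jl\kappa(l)}), \tag{13}
$$

where the last sum is absent if $j\in S_p$. For $j\in S_p$, this follows from (10). For $j\notin S_p$, (12) gives $A\le\sum_lp_{jl}(2A-\rho_l)$, and
$$
2A-\rho_l\le\psi_{j\kappa(l)}(n_{jl\kappa(l)})+\psi_{l\kappa(l)}(N_{l\kappa(l)}).
$$
Since $p_{jl}\le1$ and the pairs $(l,\kappa(l))$ are distinct members of $B$, (13) follows.

Now sum (13) over the $R$ rounds. In the rounds with $(i,k)\in B$, the count $N_{ik}$ takes distinct positive integer values. This pair therefore contributes at most $\int_0^\infty\psi_{ik}(v)\,dv=2A^2\alpha_{ik}$ in total.

A share $n_{jlk}$ increases by one whenever it appears in (13). Its first appearance contributes at most $2Ap_{jl}$, and its later appearances together contribute at most $2A^2\alpha_{jk}p_{jl}$. Since $\sum_lp_{jl}=1$,
$$
RA\le2A^2+\sum_{j\notin S_p}\sum_k\big(2A+2A^2\alpha_{jk}\big)\le4A^2+2rsA.
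$$
Hence $R\le4A+2rs=8u^2/z^*+2rs$. ∎

### A.4 Proof of Theorem 1

On $FS$ we have $u>0$, since otherwise all sample means would be exact. By Lemma 2, the largest recorded value of $V$ is at most $u$, so Lemma 3 applies to all $R$ rounds. Thus $FS$ implies $u^2\ge R\Gamma^*/2$ in the pooled version, and $u^2\ge(R-2rs)z^*/8$ in the split version.

The variable $u^2$ is a sum of $rs$ independent maxima. By a union bound, each maximum $X$ satisfies $P(X>x)\le2Ne^{-x/2}$ for $x\ge0$. Therefore
$$
E\,e^{\theta X/2}=1+\int_0^\infty\frac\theta2e^{\theta x/2}P(X>x)\,dx\le1+\frac{2N\theta}{1-\theta}\le\frac{2N}{1-\theta}.
$$
Markov's inequality gives $P(u^2\ge x)\le(2N/(1-\theta))^{rs}e^{-\theta x/2}$ for every real $x$, which proves both finite-budget bounds. For the rates, let $N\to\infty$, so that $R/N\to1/b$, and then let $\theta\uparrow1$. ∎

### A.5 Proof of Theorem 2

We may assume that $c>0$.

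**Change of measure.** Lemma 1 of Kaufmann, Cappé, and Garivier (2016) states, in our setting, that for any configurations $h^0,h$ and any event $\mathcal E$ determined by the run of the procedure,
$$
\sum_{i,k}E_{h^0}[N_{ik}]\,\frac{(h_{ik}-h^0_{ik})^2}{2\sigma_{ik}^2}\ \ge\ d\big(P_{h^0}(\mathcal E),P_h(\mathcal E)\big).
$$
Here $N_{ik}$ is the final count and $d$ is the binary relative entropy, which satisfies $d(p,q)\ge p\log(1/q)-\log2$.

Let $h^0$ be regular, and let $\mathcal E$ be the event that its Pareto robust set is returned. Then $P_{h^0}(\mathcal E)\to1$, because $c\,\Gamma^*(h^0)>0$. Choose a subsequence of budgets along which every $E_{h^0}[N_{ik}]/N$ converges to a limit $w_{ik}$; these limits sum to at most one. If a regular $h$ has a different Pareto robust set, then $\mathcal E$ implies $FS$ under $h$, and so

$$
c\,\Gamma^*(h)\le\mathcal R(h)\le\sum_{i,k}w_{ik}\frac{(h_{ik}-h^0_{ik})^2}{2\sigma_{ik}^2}. \tag{14}
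$$

**The static rate of a needle.** Fix $\delta\in(0,1)$, and choose $M\ge2$ with $\delta M^2/(4rs\,\sigma_{\max}^2)\ge1/(8\sigma_{\min}^2)$, where $\sigma_{\min}$ and $\sigma_{\max}$ are the smallest and largest $\sigma_{ik}$. Given two designs $i,l$ and a scenario $k$, put $\tau=\sigma_{ik}+\sigma_{lk}$. Consider the allocation that gives $\delta/(rs)$ to every pair and divides the remaining $1-\delta$ between $(i,k)$ and $(l,k)$ in proportion to their standard deviations.

Under this allocation, a gap of one between these two pairs has $G\ge(1-\delta)/(2\tau^2)$. By the choice of $M$, so does any gap of at least $M$ between two designs in any scenario. If every comparison needed in $z_{lb}$ is supplied by gaps of these two kinds, then (2) gives

$$
\Gamma^*(h)\ge\frac{1-\delta}{2\tau^2}. \tag{15}
$$

**A needle among scenarios.** Configuration (6) is regular with $S_p=\{1\}$. Choose $k\le s-1$ with $w_{1k}+w_{2k}\le1/(s-1)$, and put $\tau=\sigma_{1k}+\sigma_{2k}$. Obtain $h$ from $h^0$ by raising entry $(1,k)$ by $(1+\delta)\sigma_{1k}/\tau$ and lowering entry $(2,k)$ by $(1+\delta)\sigma_{2k}/\tau$.

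Design 2 now beats design 1 by one in scenario $k$, and design 1 beats design 2 by $M$ in scenario $s$. Both beat every other design by at least $M$ in all scenarios. So $S_p=\{1,2\}$ and (15) holds. By (14),
$$
c(1-\delta)\le\frac{(1+\delta)^2}{s-1}.
$$

**A needle among designs.** Label the designs so that $\sigma_{r1}=\min_i\sigma_{i1}$. Configuration (7) is regular with $S_p=S$. Put $\omega=\sum_iw_{i1}$, and choose $i<r$ with $w_{i1}\le\omega/(r-1)$. Obtain $h$ from $h^0$ by setting $h_{i1}=-1$.

Design $i$ now beats design $r$ by one in scenario 1 and by at least $M$ in every other scenario. Each design other than $r$ beats each other design by at least $M$ in scenario 2 or 3. So $S_p=S\setminus\{r\}$, and (15) holds with $\tau=\sigma_{i1}+\sigma_{r1}\le2\sigma_{i1}$. By (14),
$$
c(1-\delta)\le\frac{4\omega(1+\delta)^2}{r-1}.
$$

In general $\omega\le1$, and for a coupled procedure $\omega\le1/s$. For a non-adaptive procedure, $w$ can be chosen independently of $h^0$. We may then first relabel the scenarios so that scenario 1 has the smallest total weight, and again $\omega\le1/s$. Letting $\delta\downarrow0$ proves all the claims. ∎

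### A.6 Proof of Theorem 3

The first claim follows from (2). For the second, consider (8) with $\varepsilon$ small, so that $S_p=\{1,\dots,m\}$, and let $\alpha$ maximize $z_{ub}$. All $o(1)$ terms refer to $\varepsilon\downarrow0$ with $r$ and $s$ fixed.

Evaluating $z_{ub}$ at EA shows that $z^*\ge\varepsilon^2/(4rs)$. For $l<m$,
$$
z^*\le\lambda_{l,l+1}(\alpha)=\frac{\varepsilon^2}{2(1/\alpha_{l1}+1/\alpha_{l+1,1})}.
$$
Since $m\ge2$, it follows that $z^*\le\varepsilon^2/2$ and that $\alpha_{l1}\ge1/(2rs)$ for every $l\le m$.

Define $\beta>0$ by
$$
\frac{(1-m\varepsilon)^2}{2(1/\beta+2rs)}=\frac{z^*}m,
$$
so that $\beta=(1+o(1))\,2z^*/m$. Form an array $\alpha'$ by adding $4\varepsilon^2z^*$ to every entry of $\alpha$ and then replacing entry $(r,1)$ by $\beta$.

Under $\alpha'$, each $l\le m$ has $G_{rl1}\ge z^*/m$, and $G_{rlk}\ge z^*$ for $k\ge2$ because these gaps are at least $1/\varepsilon$. Hence $\sum_l\eta_{rl}(\alpha')\ge z^*$ and $\lambda_{lr}(\alpha')\ge z^*$. The values $\lambda_{il}$ with $i,l\le m$ have not decreased. So $z_{ub}(\alpha')\ge z^*$.

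By homogeneity and the definition of $z^*$, the entries of $\alpha'$ must sum to at least one. Therefore
$$
\alpha_{r1}\le\beta+4rs\,\varepsilon^2z^*=(1+o(1))\,\frac{2z^*}m.
$$
Changing only entry $(r,1)$ of $h$ to zero gives a feasible point for $\varphi_r$. Thus $\Gamma(\alpha)\le\alpha_{r1}/2\le(1+o(1))z^*/m$. Together with the first claim, this gives $\Gamma(\alpha)/z^*\to1/m$.

Finally, add $\varepsilon$ to every entry of $\alpha$. All gaps between designs $r$ and $1$ are at least $1/2$, so the new array has $\eta_{r1}\ge\varepsilon/16\ge z^*$, and hence $z_{lb}\ge z^*$. Normalizing it shows that $z^*/(1+rs\varepsilon)\le\Gamma^*\le z^*$. So $\Gamma(\alpha)/\Gamma^*\to1/m$ as well. ∎
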